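# Maximum Constraint Satisfaction by Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of the weighted maximum constraint satisfaction problem (Max CSP) for a fixed finite set of 0/1-valued predicates on an arbitrary finite domain. Thapper and Živný proved that every such problem is either **NP**-hard or solved by a linear programming relaxation. We show that network flows can replace linear programming in every case of the second kind. An instance with $q$ constraints and integer weights of total $W$ is solved by $O(\log W)$ maximum flow computations in networks of size $O(q)$, with constants depending on the predicates. Hence each problem Max CSP($\mathcal F$) is either **NP**-hard or solvable in deterministic time $q^{1+o(1)}\log^{O(1)}W$. In the latter case it also has an **RNC** algorithm when the weights are polynomially bounded. No lattice order on the domain is assumed, and the result covers predicates that are not supermodular on any lattice, even up to homomorphic equivalence.

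**Keywords:** maximum constraint satisfaction problem, complexity, algorithms, maximum flow, supermodularity, partial order

## 1 Introduction

An instance of Max CSP lists weighted constraints on variables with a common finite domain, and asks for an assignment that satisfies as much weight as possible. Restricting the predicates that may appear gives a family of problems, some easy and some hard. This paper is about how easy the easy ones are.

Let $D$ be a finite set. A *predicate* is a function $f:D^r\to\{0,1\}$.

**Definition 1.** Let $\mathcal F$ be a finite set of predicates on $D$. An instance of Max CSP($\mathcal F$) consists of constraints $f_1(\mathbf x_1),\dots,f_q(\mathbf x_q)$ with positive integer weights $\varrho_1,\dots,\varrho_q$, where $f_i\in\mathcal F$ and $\mathbf x_i$ is a tuple of variables. The task is to assign values from $D$ to the variables so that $\sum_i\varrho_if_i(\mathbf x_i)$ is maximal. We write $W=\sum_i\varrho_i$ and assume $W\ge2$.

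*Example 1.* On $D=\{0,1\}$, the predicate $x\ne y$ gives Max Cut. The predicates $x\le y$, $x=0$ and $x=1$ together give the minimum cut problem in directed networks.

On the Boolean domain, minimum cut accounts for all non-trivial tractable cases [6]. On larger domains, supermodularity on a lattice was proposed as the explanation of tractability [3], and it explains the three-element case [9]. Krokhin and Larose [14] described the supermodular predicates on diamonds, which are in general not distributive lattices, and found that these too reduce to minimum cut. They asked about other lattices, and about further methods of proving tractability.

Later work moved away from cuts. More lattices were handled by algebraic constructions [15]. Jonsson, Kuivinen and Thapper [10] found tractable predicates on four elements that are not supermodular on any lattice order of their domain. Finally, Thapper and Živný [17], building on the work in [12], proved that Max CSP($\mathcal F$) is either **NP**-hard or solved by the basic linear programming relaxation. Their theorem holds for all rational-valued constraints.

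This determines the tractable cases, but leaves a large gap in running time. For distributive lattices and polynomially bounded weights, the reduction of Axiotis et al. [1] from sums of submodular functions to maximum flow gives almost-linear time. The algorithm for general $\mathcal F$ solves a linear program with no apparent network structure. We therefore consider the following question.

*Problem 1.* For which tractable sets $\mathcal F$ can Max CSP($\mathcal F$) be solved about as fast as maximum flow?

The answer is all of them, assuming $\mathbf P\ne\mathbf{NP}$. To state it unconditionally, call $\mathcal F$ *easy* if it lies on the tractable side of the criterion in [17], which we recall in Section 2. If $\mathcal F$ is not easy, then Max CSP($\mathcal F$) is **NP**-hard.

**Theorem 1.** *Let $\mathcal F$ be a fixed finite easy set of predicates. An optimal assignment for an instance of* Max CSP($\mathcal F$) *can be found in $O(\log W)$ rounds. Each round computes one integral maximum flow, in a network with $O(q)$ vertices and edges and integer capacities $O(qW)$, and performs $O(q)$ further operations on $O(\log W)$-bit numbers.*

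**Corollary 1.** *For every finite set $\mathcal F$ of predicates on a finite domain, either* Max CSP($\mathcal F$) *is **NP**-hard or both of the following hold.*

1. *It is solvable in deterministic time $q^{1+o(1)}\log^{O(1)}W$.*
2. *Its instances with polynomially bounded weights are solvable by an **RNC** algorithm.*

The algorithm maintains a lower bound on the violated weight that is a sum of unary functions. Such bounds are the dual solutions of the linear relaxation, familiar from soft arc consistency [5]. Each round closes a constant fraction of the gap by a flow in an approximating network, as in [1]. That method needs submodular set functions, which we do not have. The main new step is an exchange theorem (Theorem 4): four explicit types of lower bound suffice for every easy predicate, and they can be improved along single network edges.

Section 2 recalls the hardness criterion. In Section 3 we obtain a partial order and a notion of convexity from its failure. Section 4 describes the structure of easy predicates, Section 5 proves the exchange theorem, and Section 6 gives the algorithm. Section 7 shows that lattices do not account for all the cases covered.

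## 2 Preliminaries

We minimize the violated weight, so the *cost* of a predicate $f$ is $1-f$. All numbers are rational.

The set $\mathcal F$ is a *core* if, for each $a\in D$, some instance uses $a$ in all its optimal assignments. If this fails for $a$, then deleting $a$ from the domain changes no optimum. Repeated deletion yields a core of $\mathcal F$.

A function is *expressible* if it can be obtained from the costs of $\mathcal F$ by fixing variables to values, forming non-negative linear combinations, adding constants, and minimizing over some of the variables. Consider the following condition.

> (MC) There are distinct $a,b\in D$ and an expressible binary function whose set of minimizers is $\{(a,b),(b,a)\}$.

**Theorem 2 ([4, 8, 17]).** *Let $\mathcal F$ be a core.*

1. *Every $a\in D$ is the unique minimizer of an expressible unary function $u_a$.*
2. *If (MC) holds, then* Max CSP($\mathcal F$) *is **NP**-hard.*
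3. *(MC) fails if and only if there is a probability distribution on commutative idempotent binary operations $g$ with $\mathbb E\,f(g(s,t))\ge\frac12(f(s)+f(t))$ for all $f\in\mathcal F$ and all tuples $s,t$. This holds if and only if the basic linear programming relaxation solves every instance.*

These are Proposition 3, Lemma 2 and Corollary 1 in the arXiv version of [17]. Part 3 is not used in the proof of Theorem 1.

We call $\mathcal F$ *easy* if it has a core for which (MC) fails. In Sections 3–6, $\mathcal F$ is such a core. We discard predicates that are identically zero.

In a poset, two sets are *adjacent* if an element of one is comparable with, or equal to, an element of the other. The words *connected* and *component* refer to the comparability graph induced on a set. The empty set counts as connected. We write $1_X$ for the indicator function of $X$. If $s_i$ and $t_i$ are comparable for all $i$, then $s\wedge t$ and $s\vee t$ denote the coordinatewise minimum and maximum.

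## 3 Order and convexity

The first proposition combines the orientation argument of [16, 13, 10] with the geometric study of unary functions in [17].

**Proposition 1.** *There is a partial order $\le$ on $D$ with the following properties.*

1. *Every expressible $h$ satisfies $h(s\wedge t)+h(s\vee t)\le h(s)+h(t)$ whenever $s_i,t_i$ are comparable for all $i$.*
2. *The set of minimizers of every expressible unary function is connected.*
3. *If $a'$ covers $a$, then $\{a,a'\}$ is the set of minimizers of an expressible unary function.*

*Proof.* Call a two-element set a *link* if it is the set of minimizers of an expressible unary function.

Let $w$ be expressible and unary, with set of minimizers $M$. Consider the convex hull of the points $(u_a(x))_{a\in D}$, $x\in M$, plus the non-negative orthant. The vertices of this polyhedron are exactly these points, since the point of $x$ is the only one minimizing coordinate $x$. The bounded edges connect the vertices, and each is exposed by a non-negative linear functional. Adding a large multiple of $w$ to the corresponding combination of the $u_a$ shows that each bounded edge is a link. So $M$ is connected by links.

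For ordered links, write $(a,b)\sim(c,d)$ if some expressible $h$ satisfies
$$h(a,c)+h(b,d)<h(a,d)+h(b,c).$$
By adding multiples of $u_a,u_b,u_c,u_d$ we can make the two terms on each side equal. By then adding large multiples of the functions defining the links, we can make $(a,c)$ and $(b,d)$ the only minimizers. Composing two such functions shows that $\sim$ is transitive. It is also symmetric and invariant under reversing both pairs. Since (MC) fails, $(a,b)\not\sim(b,a)$.

Thus the classes of the reflexive closure of $\sim$ come in mutually reverse pairs. Choosing one class from each pair orients the links. For oriented links $(a,b)$ and $(c,d)$, every expressible $h$ satisfies
$$h(a,c)+h(b,d)\le h(a,d)+h(b,c),$$
because otherwise $(a,b)\sim(d,c)$. By summation, this inequality holds whenever $b$ is reachable from $a$ and $d$ from $c$.

Reorient the links inside each strongly connected component according to a linear order. This creates no new reachable pairs and makes the digraph acyclic. Let $\le$ be its reachability relation. Parts 2 and 3 are immediate. Part 1 follows because submodularity on a product of two-element chains can be checked on pairs of coordinates. □

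Consider convex cones of functions $D\to\mathbb Q$ that contain all expressible unary functions, and in which every member has a connected set of minimizers. By Proposition 1 and Zorn's lemma there is a maximal such cone. Fix one.

**Definition 2.** The members of this cone are called *convex functions*. A set $U\subseteq D$ is a *cap* if $1_U$ is convex. A *face* is the set of minimizers of a convex function. A set $X$ is *convex in* a face $M$ if $-1_X$ agrees on $M$ with a convex function. It *dominates* $M$ if every element of $M$ is comparable with an element of $X\cap M$.

The set $D$ is a face, and the complement of a cap is convex in every face.

**Lemma 1.** *Let $w$ be convex, and let $d,d'$ be non-decreasing functions.*

1. *Every non-minimizer of $w$ is comparable with an element of smaller value. Consequently the sets $\{w\le\alpha\}$ and $\{w<\alpha\}$ are connected.*
2. *If $w-d$ is convex, then for every minimizer $a$ of $w$ there is a minimizer $b\ge a$ of $w-d$.*
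3. *If $w-d$, $w-d'$ and $w-d-d'$ are convex, then*
$$\min(w-d)+\min(w-d')\ge\min w+\min(w-d-d').$$

*Proof.* (1) For a non-minimizer $a$, take the least $\lambda>0$ such that $a$ minimizes $w+\lambda u_a$. This function has other minimizers, so one of them, say $b$, is comparable with $a$. Then $w(b)<w(a)$. Hence every element is joined to the connected set of minimizers by a descending path.

(2) Among pairs $(\theta,b)$ such that $0\le\theta\le1$, $b\ge a$ and $b$ minimizes $w-\theta d$, choose one with $\theta$ largest, and then with $d(b)$ largest. Suppose $\theta<1$. For small $\eta>0$, part 1 gives an element $b'$ comparable with $b$ that is better for $w-(\theta+\eta)d$. If $\eta$ is small enough, then $b'$ minimizes $w-\theta d$ and $d(b')>d(b)$. So $b'>b$, contradicting the choice of $b$.

(3) The functions $\min(w-\theta d)$ and $\min(w-d'-\theta d)$ are piecewise linear in $\theta\in[0,1]$. Away from breakpoints their slopes are the values of $-d$ at their minimizers. By part 2, the second slope is at most the first. Integrate over $[0,1]$. □

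**Lemma 2.**

1. *Let $U,X,Y$ be pairwise disjoint, with $X$ and $Y$ non-adjacent. If $U$ and $U\cup X\cup Y$ are caps, then so is $U\cup X$.*
2. *If $U,U'$ are caps and $1_U-1_{U'}$ is non-decreasing, then $U\cap U'$ is a cap.*

*Proof.* By maximality of the cone, it suffices to show that adding $\lambda>0$ times the new indicator to a convex $w$ gives a connected set of minimizers.

(1) Put $w_0=w+\lambda1_U$, $w_1=w_0+\lambda1_X$ and $w_2=w_1+\lambda1_Y$. Let $E_k=\{w_k\le\min w_1\}$. Then $E_2\subseteq E_1\subseteq E_0$, the sets $E_0$ and $E_2$ are connected, and $E_1\setminus E_2\subseteq Y$. A path in $E_0$ that starts in $Y$ stays in $E_1$ while it stays in $Y$. Its first element outside $Y$ is not in $X$, and so lies in $E_2$. If $E_2\ne\emptyset$, this joins every element of $E_1$ to $E_2$ within $E_1$. If $E_2=\emptyset$, it shows that $E_1=E_0$.

(2) The function in question is $\min(w+\lambda1_U,\,w+\lambda1_{U'})$. Its minimizers are those of one of the two convex functions, or of both. The two sets of minimizers are adjacent by Lemma 1(2). □

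**Lemma 3.** *Let $M$ be a face.*

1. *If $X$ is convex in $M$ and meets $M$, then $X\cap M$ is a face and $X$ dominates $M$.*
2. *If $U$ is a cap disjoint from $X$, and $U\cup X$ is convex in $M$, then $X$ is convex in $M$.*

*Proof.* For part 1, add a large multiple of a function defining $M$ to a convex function that agrees with $-1_X$ on $M$, and apply Lemma 1(1). For part 2, use $-1_X=-1_{U\cup X}+1_U$. □

The algorithm will process individual variables by means of the next lemma.

**Lemma 4.**

1. *There is a constant $\varepsilon>0$ with the following property. If $u=\sum_U\beta_U1_U$ is a non-negative combination of caps, then for each cap $U$ the set $\{a:u(a)-\min u<\varepsilon\beta_U\}$ is contained in a face in which $U$ is convex.*
2. *Let $w$ be convex, let $\beta\ge0$, and let $X_1,\dots,X_h$ be pairwise non-adjacent, with $h\ge1$. Then for some $g$,*
$$\min(w+\beta1_{X_g})=\min\big(w+\beta(1_{X_1}+\dots+1_{X_h})\big).$$

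*Proof.* (1) If $\beta_U>0$, then $U$ is convex in the face of minimizers of $u$. Indeed, on this face $-\beta_U1_U$ equals the sum of the other terms up to a constant.

Now take a set $E$ that is contained in no face in which $U$ is convex. In particular, $E\ne\emptyset$. Minimize $\tau$ subject to $\beta\ge0$, $\beta_U=1$, and $u(a)-u(b)\le\tau$ for all $a\in E$, $b\in D$. This linear program attains its optimum, which is positive by the previous paragraph. Let $\varepsilon$ be a positive lower bound on these finitely many optima.

(2) The set on which $w$ is smaller than the right-hand side is connected and contained in $\bigcup_gX_g$. Hence it lies in a single $X_g$, and this $g$ works. □

## 4 The structure of easy predicates

In this section and the next we fix an $r$-ary predicate in $\mathcal F$. Let $R$ be its set of satisfying tuples and $c$ its cost. Write $R_I$ for the projection of $R$ onto a set $I$ of coordinates, and put
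$$A_i=R_{\{i\}},\qquad B_i=D\setminus A_i,\qquad L_{ij}(a)=\{y:(a,y)\notin R_{ij}\}.$$
A *line* is the set of values of one coordinate that, together with fixed values of the other coordinates in $I$, give a tuple outside $R_I$. For example, $B_i$ and $L_{ij}(a)$ are lines.

The 0/1-valued cost of $R_I$ is expressible. This gives three facts.

- **(R1)** Let $s\in R_I$, and let $s_i,t_i$ be comparable for all $i\in I$. Then at least one of $s\wedge t$ and $s\vee t$ is in $R_I$. Both are if $t\in R_I$.
- **(R2)** Every line is a cap. Unless the line is all of $D$, each of its elements is comparable with an element outside it.
- **(R3)** If $t\in D^r$ and $t_J\in R_J$, then some $s\in R$ with $s_J=t_J$ satisfies $s\le t$ or $s\ge t$.

For (R3), use (R2) to choose the remaining coordinates one at a time, each comparable with the corresponding coordinate of $t$. Then apply (R1).

Every statement below has a *dual*, obtained by reversing the order. We use the duals freely.

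Let $(a,b)\in(A_i\times A_j)\setminus R_{ij}$. By (R2), the pair can be *repaired*, that is, moved into $R_{ij}$, by changing either entry to a comparable value. By (R1), repairs of different entries go in opposite directions. Let $P_{ij}$ be the set of pairs for which all repairs of $a$ go down and all repairs of $b$ go up. Exactly one of $(a,b)\in P_{ij}$ and $(b,a)\in P_{ji}$ holds. By (R1), the set $P_{ij}$ is closed under raising $a$ and under lowering $b$.

**Theorem 3.** *The set $P_{ij}$ is a disjoint union of products $S\times N$ with the following properties.*

1. *For every $(a,b)\in S\times N$, the set $S$ is a component of the up-set $\{x:(x,b)\in P_{ij}\}$, and $N$ is a component of the down-set $\{y:(a,y)\in P_{ij}\}$.*
2. *The union of $B_i$ with any components of $\{x:(x,b)\in P_{ij}\}$ is a cap. If $S$ is not adjacent to $B_i$, then $S$ is a cap. The dual statements hold for $B_j$ and $N$.*

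*Proof.* We first prove the following.

*Claim. If $a\le a'$, $b\le b'$ and $(a,b),(a',b')\in P_{ij}$, then $(a,b')\in P_{ij}$.*

By induction we may assume that $a'$ covers $a$. By (R1), $(a,b')\notin R_{ij}$. So suppose that $(b',a)\in P_{ji}$. Let $\ell$ and $\ell'$ be the indicators of $L_{ji}(b)$ and $L_{ji}(b')$. Both equal 1 at $a$ and at $a'$.

Take a convex $w$ whose minimizers are $a$ and $a'$. For a suitable $\lambda>0$, the minimizers of $w+\lambda\ell'$ form a face $M=\{a,a'\}\cup M_0$, where $M_0\neq\emptyset$ and $\ell'=0$ on $M_0$. By Lemma 3, some $d\in M_0$ is comparable with $a'$. Since $(a',b')\in P_{ij}$, we have $d<a'$. Now (R1), applied to $(d,b')$ and $(a',b)$, gives $\ell(d)=0$.

On $M$, the function $-\ell'$ equals $w/\lambda$ up to a constant. Hence $\ell-\ell'$ agrees on $M$ with a convex function. It is non-negative on $M$, so its zeros in $M$ form a face, which contains $a$ and $d$. Lemma 3, applied in this face, gives an element $e$ comparable with $a$ such that $\ell(e)=\ell'(e)=0$. Then $(a,b)\in P_{ij}$ forces $e<a$, while $(b',a)\in P_{ji}$ forces $e>a$. This proves the claim.

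Write $P^b=\{x:(x,b)\in P_{ij}\}$. By the claim, if $b\le b'$ then $P^{b'}$ is a union of components of $P^b$. So the component of $a$ in $P^y$ does not change as $y$ moves along a path in $\{y:(a,y)\in P_{ij}\}$. Together with the dual statement, this gives the decomposition and part 1.

For part 2, assume $P^b\neq\emptyset$ and take a minimal element $b^*\le b$ of $D$. It cannot be repaired downwards, so $L_{ji}(b^*)=B_i\cup P^{b^*}$. Components of $P^b$ are components of $P^{b^*}$. Both assertions now follow from Lemma 2(1). □

We call these pairs $(S,N)$ the *arcs from $i$ to $j$*. The set $S$ is the *tail* and $N$ is the *head*. A tuple $z$ *violates* the arc if $z_i\in S$ and $z_j\in N$.

A *defect* of $z$ is an arc violated by $z$, or a coordinate $i$ with $z_i\in B_i$. A defect *avoids* $j$ if $j$ is not one of its one or two coordinates. Coordinate $i$ is *high* in $z$ if no $s\in R$ has $s\le z$ and $s_i=z_i$. Dually, it is *low* in $z$ if no $s\in R$ has $s\ge z$ and $s_i=z_i$.

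**Lemma 5.** *Let $z\in D^r$.*

1. *If $z_I\notin R_I$, then $z$ has a defect with coordinates in $I$.*
2. *If $z$ violates an arc from $i$ to $j$, then $i$ is high and $j$ is low. A coordinate $i$ is both high and low if and only if $z_i\in B_i$.*
3. *If $i$ is high, $j$ is low and $i\ne j$, then $(z_i,z_j)\notin R_{ij}$. If also $z_i\in A_i$ and $z_j\in A_j$, then $(z_i,z_j)\in P_{ij}$.*

*Proof.* For part 1, take $I$ minimal. By (R2), each coordinate in $I$ can be repaired. If $|I|\ge3$, two of these repairs go in the same direction, and (R1) gives $z_I\in R_I$. So $|I|\le2$.

The first assertion of part 2 follows from the definition of $P_{ij}$, and the second from (R3). The first assertion of part 3 also follows from (R3). Finally, $(z_j,z_i)\in P_{ji}$ would make $i$ both high and low. □

**Lemma 6.** *Let $i,j,l$ be distinct, and let $a\in A_i$.*

1. *If $L_{ij}(a)$ contains a non-empty down-set, then $L_{il}(a)$ is a down-set.*
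2. *If an arc from $i$ to $j$ and an arc from $i$ to $l$ have intersecting tails, then the tails are equal.*

*Moreover, for any arity:*

3. *If $a$ lies above an element of $B_i$, then every $L_{il}(a)$ is a down-set, and $i$ is high in every $z\notin R$ with $z_i=a$.*

*Proof.* (1) Take $n$ in the given down-set. Suppose that $y'\le y$, $y\in L_{il}(a)$ and $y'\notin L_{il}(a)$. By (R2), we have $(a,n',y')\in R_{ijl}$ for some $n'$ comparable with $n$, and necessarily $n'>n$. The meet and join of this tuple with $(a,n,y)$ are both outside $R_{ijl}$, contradicting (R1).

(2) Let the arcs be $(S,N)$ and $(S',N')$. By connectedness and symmetry, it suffices to show that if $x\in S\cap S'$ and $x'\in S$ with $x'<x$, then $x'\in S'$. Take $n\in N$ and $y\in N'$. If $(x',y)\in R_{il}$, then as above $(x',n',y)\in R_{ijl}$ for some $n'>n$. Comparing this tuple with $(x,n,y)$ contradicts (R1). So $y\in L_{il}(x')$, which is a down-set by part 1. Hence $(x',y)\in P_{il}$, and $x'\in S'$.

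(3) Let $b<a$ with $b\in B_i$. Suppose $s\in R_I$, $s\le z$ and $s_i=z_i=a$. Apply (R1) to $s$ and the tuple obtained from $z$ by replacing $z_i$ with $b$. Their meet is outside $R_I$, so their join $z$ is in $R_I$. Both assertions follow. □

Whenever $a\in A_i$ and $L_{il}(a)$ is a down-set, this line is the union of $B_l$ and the heads of the arcs from $i$ to $l$ whose tails contain $a$. These heads are pairwise non-adjacent.

**Lemma 7.** *Let $(S,N)$ be an arc from $i$ to $j$. Suppose that $t_i\in S$ and that $t$ has a defect avoiding $j$. Then $t_l\in L_{il}(t_i)$ for some $l\notin\{i,j\}$. Both $L_{il}(t_i)$ and $L_{ij}(t_i)$ are down-sets, the heads making up $L_{il}(t_i)$ belong to arcs with tail $S$, and $i$ is high in $t$.*

*Proof.* Change $t_j$ to an element of $N$. In the new tuple $i$ is high, and the defect supplies a low coordinate $l\ne j$. Since $t_i\notin B_i$, Lemma 5 gives $l\ne i$ and $t_l\in L_{il}(t_i)$.

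Lemma 6(1), applied twice, shows that the two lines are down-sets. Lemma 6(2) identifies the tails. Since $t_l$ lies in the down-set $L_{il}(t_i)$, coordinate $i$ is high in $t$. □

## 5 Lower bounds can be improved one edge at a time

For $X\subseteq D$, let $[X]_i$ be the function $z\mapsto1_X(z_i)$ on $D^r$. For a tail or head $X$ in coordinate $i$, put $\hat X=B_i\cup X$. A function on $D^r$ is *separable convex* if it is a sum of convex functions of single coordinates.

**Definition 3.** The *basic bounds* are the following functions.

- *Type 0:* the zero function.
- *Type 1:* $[B_i]_i$.
- *Type 2:* $[\hat S]_i+[\hat N]_j-1$, for an arc $(S,N)$ from $i$ to $j$.
- *Type 3:* Let $(S,N)$ be an arc from $i$ to $j$ and $(S',N')$ an arc from $j$ to $k$, such that $N\cap S'=\emptyset$ and $U=B_j\cup N\cup S'$ is a cap. The bound is
$$[\hat S]_i+[U]_j+[\hat N']_k-2\quad\text{if }i\ne k,\qquad\qquad[\hat S\cap\hat N']_i+[U]_j-1\quad\text{if }i=k.$$

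The sets in brackets are the *sides* of the bound. They are caps, by Theorem 3 and Lemma 2(2), so basic bounds are separable convex. A basic bound is at most 1, and it is positive only on tuples that lie in all its sides. Such tuples are outside $R$. Therefore every basic bound is at most $c$.

A *frame* for a basic bound $\xi$ is a product of faces $M=M_1\times\dots\times M_r$ such that each side of $\xi$ is convex in the corresponding face.

**Definition 4.** Fix $\xi$ and a frame $M$. A separable convex function $\pi$ is *covered* if, on $M$, it is at most some convex combination of basic bounds. It is *safe* if it is covered, or if
$$\pi=\pi'+[X_1]_l+\dots+[X_h]_l,\tag{1}$$
where $h\ge1$, the sets $X_g$ are pairwise non-adjacent, $\pi'$ is separable convex, and every $\pi'+[X_g]_l$ is covered.

A *move* is a pair $(\pi^0,\pi^1)$ of safe functions such that $\pi^0\ge\xi$ on $M$ and either $\pi^1=\pi^0$ or
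$$\pi^1-\pi^0=\gamma\,([X]_p+[Y]_{p'}-1),\tag{2}$$
where $\gamma>0$, $p\ne p'$, $X$ is an up-set and $Y$ is a down-set. The move *improves* $t$ if $\max(\pi^0(t),\pi^1(t))>\xi(t)$.

In case (2) we have $\max(\pi^0,\pi^1)=\pi^0+\gamma[X]_p[Y]_{p'}$. The last term will become an edge of the network. Note that the negative of an expression of the form (2) has the same form, with both sets complemented.

**Theorem 4.** *Let $M$ be a frame for a basic bound $\xi$. Every $t\in M$ with $\xi(t)<c(t)$ is improved by some move.*

*Proof.* We use induction on the type. Suppose that $\xi\le\xi'$ on $M$, where $\xi'$ is a basic bound of smaller type for which $M$ is also a frame. Then either $(\xi',\xi')$ improves $t$, or $\xi'(t)=\xi(t)$ and a move for $\xi'$ does. In this situation we say that $\xi$ *reduces* to $\xi'$.

*Claim. Let $(S,N)$ be an arc from $i$ to $j$ such that $S$ dominates $M_i$ and $N$ dominates $M_j$. Then every arc violated by $t$ that leaves $i$ has tail $S$, and every arc violated by $t$ that enters $j$ has head $N$.*

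Consider a violated arc leaving $i$. The element $t_i$ is comparable with an element of $S$, and the larger of the two lies in both tails. If the arc does not enter $j$, apply Lemma 6(2). If it does, the heads intersect for the same reason, so the two arcs coincide. The second assertion is dual.

**Type 0.** Here $t\notin R$. If $t_l\in B_l$ for some $l$, take $\pi^0=\pi^1=[B_l]_l$. Otherwise $t$ violates an arc $(S,N)$ from some $i$ to some $j$. Take
$$\pi^0=\tfrac12([B_i]_i+[B_j]_j),\qquad\pi^1=\tfrac12([\hat S]_i+[\hat N]_j-1).$$

**Type 1.** Let $\xi=[B_i]_i$. If $B_i$ misses $M_i$, then $\xi$ reduces to 0. So assume that $B_i$ dominates $M_i$.

We have $t\notin R$ and $a=t_i\in A_i$. By duality, assume that $a$ lies above an element of $B_i$. By Lemma 6(3), coordinate $i$ is high in $t$. A defect of $t$ supplies a low coordinate $l\ne i$. Thus $t_l$ lies in the down-set $L=L_{il}(a)$. In all three moves below, $\pi^0=\xi$ and $\pi^1(t)=1$.

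Suppose first that $t_l\in N$ for an arc $(S,N)$ from $i$ to $l$ with $a\in S$, where $N$ is not adjacent to $B_l$. Then $N$ is a cap, and we take $\pi^1=[\hat S]_i+[N]_l-1$.

Otherwise $B_l\neq\emptyset$, and $t_l$ lies in $Y=B_l\cup N_1\cup\dots\cup N_h$, where the $N_g$ are the heads in $L$ that are adjacent to $B_l$. The set $Y$ is a down-set and a cap.

If $h=0$, then $B_l$ is a down-set, and we claim that $B_i$ is one too. Suppose $x\in A_i$ lies below an element of $B_i$. By the dual of Lemma 6(3), $L_{il}(x)$ is a proper up-set containing $B_l$. By (R2), each element of $B_l$ then has a smaller element outside $B_l$, which is impossible. So $A_i$ is an up-set, and we take
$$\pi^1=[B_l]_l=\xi+[A_i]_i+[B_l]_l-1.$$

Now let $h\ge1$, and let $(S_g,N_g)$ be the corresponding arcs, so that $a\in S_g$. Let $X$ be the set of elements of $A_i\cap M_i$ that lie above an element of $B_i$. We show that $X$ is connected.

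By (R2), some element above an element of $B_l$ lies outside the down-set $L$. Choose such an element $y$ that is maximal in $D$.

- For $x\in X$, the line $L_{il}(x)$ is a proper down-set. By (R2), it does not contain the maximal element $y$.
- Any other $x\in M_i$ lies in $B_i$ or below an element of $B_i$. Then $L_{il}(x)$ is an up-set containing $B_l$, so it contains $y$.

Therefore $X=M_i\setminus L_{li}(y)$, which is connected by Lemma 3.

Each $N_g$ contains an element $y_g$ below an element of $B_l$, and $X\times\{y_g\}\subseteq P_{il}$ by Lemma 6(3). As $X$ is connected and contains $a$, we get $X\subseteq S_g$. Also $S_1\cap M_i\subseteq X$, because $B_i$ dominates $M_i$ and $S_1$ is an up-set disjoint from $B_i$. Take
$$\pi^1=[\hat S_1]_i+[Y]_l-1.$$
This function is safe. If only $N_g$ is kept among the heads in $Y$, the result is at most $[\hat S_g]_i+[\hat N_g]_l-1$ on $M$.

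**Type 2.** Let $\xi=[\hat S]_i+[\hat N]_j-1$. If $S$ misses $M_i$, then $\xi$ reduces to $[B_i]_i$, and dually for $N$. By Lemma 3, we may therefore assume that $S$ dominates $M_i$ and $N$ dominates $M_j$. In particular, a set that is not adjacent to $S$ misses $M_i$, and likewise for $N$.

Consequently, if $a\in S$ and $L=L_{ij}(a)$ is a down-set, then
$$\xi_a=[\hat S]_i+[L]_j-1$$
is separable convex and equals $\xi$ on $M$.

*Case A: $\xi(t)=-1$, or $t_i\in B_i$, or $t_j\in B_j$.*

If $S$ is adjacent to $B_i$, choose $a\in S$ above an element of $B_i$. By Lemma 6(3), $(\xi_a,[B_i]_i)$ is a move. It improves $t$ if $\xi(t)=-1$ or $t_i\in B_i$. There is a dual move if $N$ is adjacent to $B_j$.

Since $t_i\in B_i$ forces the first adjacency and $t_j\in B_j$ forces the second, it remains to treat $\xi(t)=-1$ when neither adjacency holds. Then $S$ and $N$ are caps, $B_i$ misses $M_i$, and $B_j$ misses $M_j$. Take $\pi^0=[S]_i+[N]_j-1$ and $\pi^1=0$.

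Outside Case A we have $\xi(t)=0$ and $t\notin R$. By duality, assume that $t_i\in S$ and $t_j\notin\hat N$.

*Case B: $t$ has a defect avoiding $j$.*

Take $l$ from Lemma 7, and put
$$\pi^0=\xi_{t_i},\qquad\pi^1=[\hat S]_i+[L_{il}(t_i)]_l-1.$$
Their difference has the form (2), and $\pi^1(t)=1$. Keeping a single head of $L_{il}(t_i)$ turns $\pi^1$ into a basic bound of type 2. If there is no head, then $\pi^1\le[B_l]_l$. So $\pi^1$ is safe.

*Case C: every defect of $t$ involves $j$.*

By the Claim, no violated arc enters $j$. So $t$ violates an arc $(S',N')$ from $j$ to some $k$. We have $N\cap S'=\emptyset$, since changing $t_j$ to a common element would make $j$ both high and low.

Suppose $k\ne i$. We show that $S\times N'\subseteq R_{ik}$. For $a\in S$, the line $L_{ik}(a)$ is a down-set by Lemma 6(1). So a pair in $S\times N'$ outside $R_{ik}$ would belong to an arc from $i$ to $k$. By Lemma 6(2) and its dual this arc would be $(S,N')$, a defect of $t$ avoiding $j$. This proves the inclusion. It follows that $N'$ is not adjacent to $B_k$, because $L_{ik}(a)$ contains everything below $B_k$. Hence $N'$ is a cap.

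Next we show that $U=B_j\cup N\cup S'$ is a cap. If $k=i$, put $a=b=t_i$. Otherwise let $a$ be maximal in $S$ and $b$ minimal in $N'$. Let
$$Y=\{y:(a,y)\in P_{ij}\},\qquad X=\{y:(y,b)\in P_{jk}\}.$$
These sets are disjoint by Lemma 5(2), and $N$ and $S'$ are components of $Y$ and $X$ respectively.

The set $B_j\cup X\cup Y$ is a line. For $k=i$ it is $L_{ij}(a)$. For $k\ne i$ it is $\{y:(a,y,b)\notin R_{ijk}\}$ by Lemma 5(1), because $(a,b)\in R_{ik}$, a maximal element lies in no head, and a minimal element lies in no tail. The sets $B_j\cup X$ and $B_j\cup N$ are caps by Theorem 3. Lemma 2(1) now shows first that $B_j\cup X\cup N$ is a cap, and then that $U$ is a cap.

Thus the two arcs define a basic bound of type 3. Take $\pi^0=\xi$ and
$$\pi^1=\begin{cases}\xi+[S']_j+[N']_k-1&\text{if }k\ne i,\\ \xi+[S']_j-[S\setminus N']_i&\text{if }k=i.\end{cases}$$
The difference has the form (2), since $S\setminus N'$ is an up-set when $k=i$. In both cases $\pi^1$ is separable convex, is at most the bound of type 3, and equals 1 at $t$.

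**Type 3.** We use the notation of Definition 3. Put
$$\alpha=[S]_i+[N]_j-1,\qquad\beta=[S']_j+[N']_k-1,$$
$$\tilde\xi=[\hat S]_i+[U]_j+[\hat N']_k-2=[B_i]_i+[B_j]_j+[B_k]_k+\alpha+\beta.$$
Then $\tilde\xi\le\xi$, with equality if $i\ne k$. We begin with reductions.

Let $i=k$. The set $X=S\cap N'$ is convex in $M_i$ by Lemma 3(2). If it misses $M_i$, then $\xi$ reduces to $[B_i]_i$. Otherwise it dominates $M_i$, so $M_i\subseteq S\cup N'$. Then $B_i$ misses $M_i$, and $1_S+1_{N'}=1+1_X$ on $M_i$. Hence $\xi=\tilde\xi$ on $M$. As $\hat S$ and $\hat N'$ are caps, the same identity shows that $S$ and $N'$ are convex in $M_i$.

Let $i\ne k$. The sets $S$ and $N'$ are convex in their faces. If either misses its face, then $\xi$ reduces to type 1. If $(S,N')$ is an arc from $i$ to $k$, then $\xi$ reduces to the bound of that arc. By Lemma 6(2) and its dual, we may therefore assume that
$$(S\times N')\cap P_{ik}=\emptyset.\tag{3}$$
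Then $S$ is not adjacent to $B_i$. Otherwise take $z$ with $z_i\in S$ above an element of $B_i$, with $z_j\in S'$ and with $z_k\in N'$. Coordinate $i$ is high in $z$ by Lemma 6(3), and $k$ is low, contradicting (3). So $B_i$ misses $M_i$, and dually $B_k$ misses $M_k$.

In both cases, $N$ and $S'$ are convex in $M_j$ by Lemma 3(2). If either misses $M_j$, then $\xi$ reduces to type 2. We may thus assume that $\xi=\tilde\xi$ on $M$, that $B_i$ and $B_k$ miss their faces, and that the Claim applies to both arcs.

If $\alpha(t)=-1$, take $(\tilde\xi,\tilde\xi-\alpha)$. The second function is separable convex and agrees on $M$ with the bound of $(S',N')$. The case $\beta(t)=-1$ is dual. In the remaining case, $\xi(t)<c(t)$ gives
$$\alpha(t)=\beta(t)=0,\qquad t_j\notin B_j,\qquad t\notin R.$$

Suppose that $t_j\notin U$. Then $t_i\in S$ and $t_k\in N'$. By the Claim, no violated arc involves $j$, so $t$ has a defect avoiding $j$. By Lemma 7 and its dual, $i$ is high and $k$ is low in $t$. This contradicts Lemma 5(2) if $i=k$, and contradicts (3) otherwise.

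By duality we may now assume that $t_j\in N$. Then $t_i\notin S$ and $t_k\in N'$. We show that $t$ has a defect avoiding $i$. Suppose not. We know that $t_i\notin B_i$, and by the Claim no violated arc leaves $i$ or $j$. So $t$ violates an arc from some $p\ne j$ to $i$.

- If $k=i$, the head of this arc is $N'$ by the Claim. Changing $t_i$ to an element of $S\cap N'$ makes $i$ both high and low, which is impossible.
- If $k\ne i$, change $t_j$ to an element of $S'$. Then $p$ is high and $k$ is low. So $p\ne k$ and $(t_p,t_k)\notin R_{pk}$, which gives a defect of $t$ avoiding $i$ after all.

The dual of Lemma 7 now gives $l\notin\{i,j\}$ such that $t_l$ lies in the up-set $T=L_{jl}(t_j)$. This set consists of $B_l$ and tails of arcs from $l$ to $j$ with head $N$. Take
$$\pi^0=\tilde\xi,\qquad\pi^1=\tilde\xi+[T]_l-[S]_i=[B_i]_i+[T]_l+[U]_j+[\hat N']_k-2.$$
The difference has the form (2), and $\pi^1(t)=1$. If only one tail $S''$ of $T$ is kept, the result is, on $M$, at most the type 3 bound of the arcs $(S'',N)$ and $(S',N')$. If $T$ contains no tail, then $\pi^1\le[B_l]_l$ on $M$. So $\pi^1$ is safe. □

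## 6 Easy constraints are solvable by few flows

We first describe the network used in one round. Its cut approximation of a non-negative submodular function is that of [7], as used in [1].

Let $H_0(x)=\sum_vw_v(x_v)$ be a sum of unary functions, one for each variable $v$. Suppose we are also given a list of terms $e$. Each term has a capacity $\gamma_e\ge0$, an up-set $X_e$ at a variable $v_e$, and a down-set $Y_e$ at a variable $v'_e$. For $0\le\varphi\le\gamma$, put
$$H(x)=H_0(x)+\sum_e\gamma_e1_{X_e}(x_{v_e})1_{Y_e}(x_{v'_e}),$$
$$H_\varphi(x)=H_0(x)+\sum_e\varphi_e\big(1_{X_e}(x_{v_e})+1_{Y_e}(x_{v'_e})-1\big).$$

**Lemma 8.** *Suppose that
$$w_v+\sum_{e:\,v_e=v}\varphi_e1_{X_e}+\sum_{e:\,v'_e=v}\varphi'_e1_{Y_e}$$
is convex for every $v$ and all $0\le\varphi,\varphi'\le\gamma$. Then one maximum flow computation, in a network of linear size, yields $\varphi$ and an assignment $x$ such that
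$$H(x)-\min H_0\le\kappa\,(\min H_\varphi-\min H_0).$$
Here $\kappa\ge1$ depends only on $D$.*

**Construction.** Normalize so that $\min w_v=0$ for every $v$. The network has a source $\top$ and a sink $\bot$. Each variable $v$ has a set $K_v$ of *ports*: an out-port $(v,X)$ for every up-set $X$, and a separate in-port $(v,Y)$ for every down-set $Y$. Let $\gamma(v,X)$ and $\gamma(v,Y)$ be the total capacities of the terms using these ports. For $Z\subseteq K_v$, define
$$b_v(Z)=\min_{a\in D}\Big(w_v(a)+\sum_{(v,X)\notin Z}\gamma(v,X)1_X(a)+\sum_{(v,Y)\in Z}\gamma(v,Y)1_Y(a)\Big).$$
The edges are as follows.

- Each term $e$ gives an edge from $(v_e,X_e)$ to $(v'_e,Y_e)$ of capacity $\gamma_e$.
- For each $v$ and each pair of distinct vertices $k\in K_v\cup\{\top\}$ and $l\in K_v\cup\{\bot\}$, there is an *internal* edge from $k$ to $l$ of capacity
$$\frac1\kappa\min\{b_v(Z):k\in Z\cup\{\top\},\ l\notin Z\}.$$
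Here $\kappa$ is the number of such pairs for one variable.

*Proof.* Adding a port to $Z$ subtracts a non-decreasing function from the expression being minimized. By Lemma 1(3), the function $b_v$ is submodular. It is also non-negative, so its value on a union or intersection is at most the sum of its values on the constituent sets.

Consider a cut whose source side meets $K_v$ in $Z$. Each crossing internal edge of $v$ has capacity at most $b_v(Z)/\kappa$. Let $Z_{kl}$ attain the minimum defining the edge from $k$ to $l$. Then $Z=\bigcup_k\bigcap_lZ_{kl}$, where $(k,l)$ runs over the crossing internal edges. Hence these edges have total capacity between $b_v(Z)/\kappa$ and $b_v(Z)$.

Compute a maximum flow, of value $\Phi$, and a minimum cut. Let $\varphi_e$ be the flow on the edge of $e$. Let $x_v$ attain the minimum defining $b_v(Z)$ for this cut. If a term $e$ contributes to $H(x)$, then its edge crosses the cut or $\gamma_e$ is counted in one of the values $b_v(Z)$. Therefore $H(x)\le\kappa\Phi$.

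For any assignment $y$, form a cut by putting $(v,X)$ on the source side if $y_v\in X$, and $(v,Y)$ on the source side if $y_v\notin Y$. For this cut, $b_v(Z)\le w_v(y_v)$. The net flow across the cut on the edge of $e$ is $\varphi_e(1_{X_e}(y_{v_e})+1_{Y_e}(y_{v'_e})-1)$. Hence $\Phi\le H_\varphi(y)$, and the result follows. □

*Proof of Theorem 1.* Variables that occur in no constraint can be ignored. There are only finitely many basic bounds, faces and frames. For each basic bound $\xi$ and frame $M$, fix a list of moves that contains $(\xi,\xi)$ and improves every $t\in M$ with $\xi(t)<c(t)$. Fix also the decompositions (1) and the covering combinations. All these data depend only on $\mathcal F$.

Let $G_{\xi,M}$ be the average of $\max(\pi^0,\pi^1)$ over the list. By Theorem 4, there is a constant $\delta\in(0,1]$ such that
$$G_{\xi,M}\ge\xi+\delta(c-\xi)\quad\text{on }M.\tag{4}$$

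Write $C(x)$ for the weight violated by an assignment $x$, and $\mathrm{opt}$ for its minimum. A *certificate* distributes the weight of each constraint among the basic bounds of its predicate. We call each resulting weighted bound a *piece*, and write $\omega$ for its weight. Let $\Xi(x)$ be the sum of all pieces, evaluated on their scopes. Put
$$\lambda=\min\Xi,\qquad\sigma=\Xi-\lambda.$$
Then $\Xi\le C$, so $\lambda\le\mathrm{opt}$. The function $\sigma$ is non-negative and separable convex. Initially all weight is on the zero bounds. A round has four steps.

*Step 1: choose frames.* Write $\sigma(x)=\sum_v\sigma_v(x_v)$ with $\min\sigma_v=0$. Up to a constant, $\sigma_v=\sum_U\beta_{v,U}1_U$, where $\beta_{v,U}$ is the total weight with which $U$ occurs as a side at $v$. By Lemma 4(1), we can choose a face $M_{v,U}$ in which $U$ is convex, such that $\sigma_v\ge\varepsilon\beta_{v,U}$ outside $M_{v,U}$.

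Give each piece the frame formed by these faces, using $D$ in coordinates without a side. For any $x$, the total weight of pieces whose scope is assigned a tuple outside their frame is at most $2^{|D|}\sigma(x)/\varepsilon$.

The inequalities that we use on frames belong to a fixed finite list, so they fail outside the frames by at most a constant. Hence there is an integer constant $K\ge1$ such that *each of these inequalities, summed over the pieces with their weights, holds for all assignments up to an error of $K\sigma$.*

*Step 2: compute a flow.* Summing over pieces, define
$$H_0=K\sigma+\sum\omega\cdot(\text{average of }\pi^0),\qquad H=K\sigma+\sum\omega\cdot G_{\xi,M}.$$
By Step 1, the inequality $\pi^0\ge\xi$ and (4) give
$$H_0\ge\Xi\ge\lambda,\qquad H\ge(1-\delta)\Xi+\delta C\ge\lambda+\delta(C-\lambda).$$

By (2), the function $H$ has the form required by Lemma 8. The convexity hypothesis holds because $p\ne p'$ in (2). Indeed, in each coordinate a move contributes, up to a constant, a convex combination of the corresponding summands of $\pi^0$ and $\pi^1$.

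Apply Lemma 8 to get $x$ and $\varphi$, and put $\mu=\min H_\varphi$. Since $\min H_0\ge\lambda$ and $\kappa\ge1$,
$$\delta(C(x)-\lambda)\le H(x)-\lambda\le\kappa(\mu-\lambda).\tag{5}$$
The function $H_\varphi$ is $K\sigma$ plus a sum in which each piece has been replaced by a convex combination of safe functions, of the same total weight.

*Step 3: pass to covered functions.* Process each variable $v$ as follows. Take, in turn, each safe function of the form (1) in our fixed lists. Collect its occurrences in which coordinate $l$ is the variable $v$, and let $\beta$ be their total weight. The unary summand of $H_\varphi$ at $v$ has the form
$$w+\beta(1_{X_1}+\dots+1_{X_h})$$
with $w$ convex. By Lemma 4(2), we can keep a single $X_g$ in all these occurrences without changing the minimum of this summand. The summand remains convex, and the other variables are unaffected.

After constantly many such steps per variable, all the functions are covered and the minimum is still $\mu$.

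*Step 4: update the certificate.* Replace each covered function by its covering combination of basic bounds. This gives a certificate $\Xi^*$. By Step 1, we have $\Xi^*+2K\sigma\ge\mu$ everywhere. The mixture
$$\Xi'=\frac{2K\,\Xi+\Xi^*}{2K+1}$$
is again a certificate, and its minimum $\lambda'$ is at least $(2K\lambda+\mu)/(2K+1)$. Put $\rho=\delta/(\kappa(2K+1))$. Then (5) gives
$$\rho\,(C(x)-\lambda)\le\lambda'-\lambda\le\mathrm{opt}-\lambda.\tag{6}$$

Finally, round the weights in $\Xi'$ down to multiples of $\tau=1/(K'q)$, and move the remainders to the zero bounds. For a large enough integer constant $K'$, this lowers the minimum by at most $\rho^2/4$.

*Number of rounds.* Since $C(x)\ge\mathrm{opt}$, inequality (6) shows that a round replaces the gap $\Delta=\mathrm{opt}-\lambda$ by at most $(1-\rho)\Delta+\rho^2/4$. Initially $\Delta\le W$. After $O(\log W)$ rounds we therefore have $\Delta\le\rho/2$. In the next round, (6) gives
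$$C(x)\le\lambda+\tfrac12\le\mathrm{opt}+\tfrac12.$$
Costs are integers, so this $x$ is optimal.

*Cost of a round.* There are $O(q)$ pieces and variables, so the network has size $O(q)$. Its capacities are $O(W)$, and are integer multiples of $\tau$ divided by a constant. After scaling they are integers of size $O(qW)$. With an integral flow, all numbers have $O(\log W)$ bits, since $q\le W$. The remaining work consists of summing weights at variables, finding a minimum cut from the flow, and constantly many operations per variable and per constraint. □

*Proof of Corollary 1.* If $\mathcal F$ is not easy, apply Theorem 2(2) to a core. Otherwise apply Theorem 1. An integral maximum flow in a network with $m$ edges and capacities at most $U$ can be computed deterministically in time $m^{1+o(1)}\log^{O(1)}U$ [2]. This gives part 1.

For polynomially bounded capacities, an integral maximum flow can be computed in **RNC** [11]. The rest of a round is in **NC**, and there are logarithmically many rounds. This gives part 2. □

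*Remark 1.* The recent flow algorithm of [18, Corollary 5.1] runs in expected time $m\log^{O(1)}(mU)$. With it, Theorem 1 gives expected time $q\log^{O(1)}W$ for every fixed easy $\mathcal F$.

## 7 Lattices do not cover all cases

One might hope to derive Theorem 1 from the lattice case by enlarging the domain. Two sets of predicates, paired with each other, are *homomorphically equivalent* if there are maps between their domains, in both directions, that send satisfying tuples to satisfying tuples. Such sets have the same optimum on every instance.

**Proposition 2.** *There is an easy set $\mathcal F$ on six elements for which no pair of commutative operations $\sqcap,\sqcup$ satisfies*
$$f(s)+f(t)\le f(s\sqcap t)+f(s\sqcup t)\quad\text{for all }f\in\mathcal F\text{ and all }s,t.\tag{7}$$
*In particular, $\mathcal F$ is not homomorphically equivalent to any set of predicates that is supermodular on a lattice.*

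*Proof.* Let $D$ consist of the two-element subsets of $\{1,2,3,4\}$, named
$$0_1=\{1,2\},\quad0_2=\{3,4\},\quad a=\{1,4\},\quad b=\{2,3\},\quad1_1=\{1,3\},\quad1_2=\{2,4\}.$$
Let $p$ and $p'$ be the indicators of $\{a,1_1,1_2\}$ and $\{b,1_1,1_2\}$. The set $\mathcal F$ consists of the four unary predicates "$k\in x$", the predicates $p$ and $1-p$, and the binary predicate $e(x,y)$ that holds when $p(x)=p'(y)$. The first four predicates show that $\mathcal F$ is a core.

Order $D$ as a lattice by $0_1<0_2<a,b<1_1<1_2$. Choose its meet or its join with equal probability, but on the pair $\{a,b\}$ replace the meet by a random $0_i$ and the join by a random $1_i$. The predicates "$k\in x$" are preserved on average. The other predicates are supermodular functions of $(p,p')$, on which the operations act as the meet and join of $\{0,1\}^2$. So $\mathcal F$ is easy by Theorem 2(3).

Suppose that (7) holds. The predicates "$k\in x$" force $a\sqcap b$ and $a\sqcup b$ to be complementary sets. The predicates $p$ and $1-p$ then force them to be $a$ and $b$ in some order. But $e(a,b)=e(b,a)=1$ and $e(a,a)=e(b,b)=0$, which contradicts (7) by commutativity.

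Finally, let $h$ and $h'$ be the maps of a homomorphic equivalence with a set that is supermodular on a lattice. Then the operations $h'(h(x)\wedge h(y))$ and $h'(h(x)\vee h(y))$ would satisfy (7). □

## 8 Conclusion

For a fixed finite set of predicates, Max CSP is either **NP**-hard or solvable by logarithmically many maximum flow computations of linear size. So the connection with network flows found on diamonds in [14] extends to every easy case. A partial order, with a supermodular inequality for coordinatewise comparable tuples, takes the place of the lattice.

Three questions remain. First, our proof uses the fact that costs are 0 or 1, through (R1) and (R2), and we do not know whether Theorem 1 holds for all tractable rational-valued constraints. Second, can the number of flow computations be made independent of the weights? Third, our constants and tables depend on $\mathcal F$, and we have not tried to bound or construct them efficiently. It would be useful to have a version of the algorithm that takes $\mathcal F$ as part of the input.
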